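# A SMOOTHNESS-FREE PAIRWISE ERROR BOUND FOR THE GAUSSIAN PLUG-IN CLASSIFIER: BOUNDED DENSITIES AND TYPICAL BANDWIDTHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Discriminative clustering scores a labeling by the error of a classifier trained on it. Yang, Liang and Huang bounded the error of the Gaussian plug-in classifier with bandwidth $h$ by a sum of pairwise similarities between differently labeled points, plus a remainder $O(h^\gamma)$. Their theorem needs class densities that are Hölder-$\gamma$ and bounded away from zero. In this paper we remove both requirements and keep the classifier, the similarity and the leading constant 1. We assume only $n$ i.i.d. labeled points whose features have a bounded density on a bounded domain, with the dimension $d$ and the number of classes fixed. For $h=n^{-\alpha}$, with $\alpha$ in a fixed closed subinterval of $(0,1/d)$, our remainder averages over $\alpha$ to $O(\log\log n/\log n)$. A bandwidth computed from the labeled sample attains this order. The order is optimal in the worst case, even for the best bandwidth in the range, and a bandwidth fixed in advance can require a constant remainder. For Hölder densities on a Lipschitz domain, our bound recovers the remainder $O(h^\gamma)$ at the bandwidths of the earlier theorem, where we show that it cannot be improved.

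***Index Terms***— Discriminative Clustering, Plug-In Classifier, Pairwise Similarity, Generalization Error

## 1. INTRODUCTION

A partition of the data is convincing when a classifier trained on it predicts well. [1] turns this principle into a clustering method with the support vector machine. [2] applies it to the Gaussian plug-in classifier and bounds the error by the total similarity between points of different classes, which makes the criterion a pairwise objective. The preceding work [3] states such a bound with leading constant 2. [4] treats the plug-in and nearest neighbor classifiers, and relates the plug-in bound to the weighted volume of the cluster boundary. These analyses assume smooth densities, so that the plug-in classifier is close to the Bayes classifier and the inequality of [5] between the Bayes error and the nearest neighbor error applies. The assumptions of [2] exclude every distribution in which two classes meet along a sharp boundary.

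Other results do not supply this bound for rough distributions. [6] gives a distribution-free margin bound with an unnormalized similarity. Its pairwise form has an extra term, which for uniform weights and a bounded density tends to 1 as the sample grows and the bandwidth shrinks. [7, 8] use cross-class edges of spanning trees to bound the Bayes error, rather than the error of the trained classifier. A majority vote errs at most twice as often as the corresponding randomized vote [9], but this loses the constant 1. Kernel rules are universally consistent, but their convergence to the Bayes error can be arbitrarily slow [10].

We show that the bound of [2] does not need convergence to the Bayes error. Let the sample be i.i.d. and let the features have a bounded density on a bounded domain, with the dimension and the number of classes fixed. The labels may depend on the features in any measurable way. Theorem 1 gives the bound with an explicit remainder, and Corollary 1 recovers the rate of [2] from it under a weak smoothness condition. Theorem 2 uses no smoothness: on any fixed range $[n^{-b},n^{-a}]$ with $0<a<b<1/d$, the remainder is $O(\log\log n/\log n)$ for most bandwidths and for a data-driven one. Theorem 3 gives matching lower bounds. To our knowledge, no uniformly vanishing remainder was previously known for this inequality without smoothness.

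The proof compares both sides of the inequality with the Bayes error for features perturbed by Gaussian noise. A benchmark of this kind is used in smoothed agnostic learning [11]. This error is bounded and monotone in the noise level, so it changes little across most scales. Pigeonholing over scales is a classical device, see [12]. The main difficulty is to show that the trained classifier is insensitive to perturbations slightly smaller than its bandwidth. For this we use the method of [13] for zero sets of analytic functions; [14] bounds noise sensitivity in the related case of polynomials. We also use the covering lemma for kernel rules [15] and de Bruijn's identity [16].

## 2. THE MODEL

The sample $S=\{(x_l,y_l)\}_{l=1}^n$, $n\ge3$, is drawn independently from the law $P_{XY}$ of a pair $(X,Y)\in\mathbb R^d\times\{1,\dots,Q\}$. In clustering, the $y_l$ are the hypothetical labeling under evaluation. Like [2], we treat it as the true labeling. Each probability statement concerns one distribution, with constants uniform over the stated class. We make no claim that holds simultaneously over all labelings of the points.

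### 2.1. The Plug-In Classifier and the Pairwise Similarity

Let $p_i$ be the prior of class $i$ times its density, extended by zero outside the data domain, and let $f=\sum_ip_i$. With $K_t(x)=(2\pi t^2)^{-d/2}e^{-\|x\|^2/(2t^2)}$, put

$$p_{i,t}=K_t*p_i,\quad f_t=K_t*f,\quad \hat p_{i,t}(x)=\frac1n\sum_{l:\,y_l=i}K_t(x-x_l),\quad \hat f_t=\sum_i\hat p_{i,t},$$

and $p_{i,0}=p_i$. The plug-in classifier is $\mathrm{PI}_h(x)=\arg\max_i\hat p_{i,h}(x)$, with ties going to the smallest index. Its error is $R(\mathrm{PI}_h)=\Pr[\mathrm{PI}_h(X)\ne Y\mid S]$. The clustering objective of [2] is

$$W_h=\frac1{n^2}\sum_{l,m}\theta_{lm}G_{lm,h},\qquad \theta_{lm}=\mathbb 1_{\{y_l\neq y_m\}},\qquad G_{lm,h}=\frac{K_h(x_l-x_m)}{\hat f_h(x_l)^{1/2}\hat f_h(x_m)^{1/2}}.$$

Assumptions (A) and (B) of [2] require $f$ and all class densities to be bounded above, bounded away from zero, and Hölder-$\gamma$ on the data domain. We take $\gamma\le1$, since larger exponents force locally constant densities. Under (A) and (B), Theorem 1 of [2] states that

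$$R(\mathrm{PI}_h)\le W_h+O(h^\gamma)\qquad\text{for } h=\Theta\big(n^{-\frac{1-\varepsilon}{d+2\gamma}}\big),\quad 0<\varepsilon<1,\tag{1}$$

with a failure probability bounded by a constant times a power of $h$. We work on a bounded domain, as [3] does, and rescale it into the unit cube. Our only assumption is the following.

**(A0)** $X$ takes values in $[0,1]^d$ and has a density $f\le f_{\max}$.

Throughout, $C$ denotes a constant depending only on $d$, $Q$ and $f_{\max}$, which may change between occurrences. $Z$ is a standard Gaussian vector independent of everything else.

### 2.2. Generalization Error without Smoothness

#### 2.2.1. A Bound with an Explicit Remainder

Define

$$B(t)=1-\int\max_ip_{i,t},\qquad I(t)=\int\frac{\|\nabla f_t\|^2}{f_t}.$$

$B(t)$ is the Bayes error for predicting $Y$ from $X+tZ$. It is nondecreasing and lies in $[0,1]$. $I(t)$ is the Fisher information of $X+tZ$. For $\delta\in(0,1)$ let

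$$L=\log(n/\delta),\qquad \xi_h=(nh^d)^{-1/2}+\sqrt{L/n}.$$

We call $h$ *admissible* if $n^{-1/d}\le h\le L^{-1/2}$.

**Theorem 1.** *(Error Bound for Arbitrary Labels) Assume (A0). With probability at least $1-\delta$, for all admissible $h$ and all $0\le\tau\le h/2$,*

$$R(\mathrm{PI}_h)\le W_h+C\Big(B(2h)-B(\tau)+h^2I(h/2)+\frac{\tau\sqrt L}{h}+\xi_h\Big).\tag{2}$$

**Corollary 1.** *(The Smooth Case) Assume (A0), and suppose that for some $c>0$ and $0<\gamma\le1$,*

$$\sum_i\|p_i(\cdot+v)-p_i\|_1\le c\|v\|^\gamma\qquad\text{for all }v\in\mathbb R^d.\tag{3}$$

*With probability at least $1-\delta$, $R(\mathrm{PI}_h)\le W_h+C(ch^\gamma+\xi_h)$ for all admissible $h$. In particular, for large $n$, (1) holds with probability at least $1-ne^{-1/h}$, and it also holds at $\varepsilon=0$.*

On a bounded Lipschitz domain, (A) and (B) imply (3), because the domain and its translate by $v$ differ by a set of volume $O(\|v\|)$. Condition (3) also permits densities that vanish or jump.

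#### 2.2.2. The Remainder at a Typical Bandwidth

Fix $0<a<b<1/d$ and let $\mathcal H=[n^{-b},n^{-a}]$. Every bandwidth sequence in (1) eventually lies in a range of this form. Write

$$\langle\phi\rangle=\frac1{b-a}\int_a^b\phi(n^{-\alpha})\,d\alpha,\qquad \omega_n=\frac{\log\log n}{(b-a)\log n}.$$

To select a bandwidth from the labeled sample, define

$$\hat B(t)=1-\int\max_i\hat p_{i,t},\qquad\kappa_h=1-\frac1{n^2}\sum_{l,m}G_{lm,h}.$$

Let $\hat h$ be the smallest minimizer over $\mathcal H$ of the continuous function

$$\hat\Delta(h)=\hat B(2h)-\hat B\big(h/(\log n)^2\big)+\kappa_h .$$

**Theorem 2.** *(Uniform Rate without Smoothness) Assume (A0) and $n\ge n_0(a,b,d)$. There is a nonrandom function $\Delta_n\ge0$, depending on $P_{XY}$, with $\langle\Delta_n\rangle\le C\omega_n$, such that with probability at least $1-1/n$,*

$$R(\mathrm{PI}_h)\le W_h+\Delta_n(h)\quad\text{for all }h\in\mathcal H,\qquad\text{and}\qquad R(\mathrm{PI}_{\hat h})\le W_{\hat h}+C\omega_n .$$

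By Markov's inequality, for any $q\in(0,1)$ the remainder is at most $C\omega_n/q$ outside a fraction $q$ of the exponents $\alpha\in[a,b]$. The next theorem shows that this rate, the exclusion of some bandwidths, and the term $h^\gamma$ in the smooth case are all necessary. Its distributions depend on $n$, as is usual for worst-case lower bounds.

**Theorem 3.** *(Tightness) Let $Q=2$, let $X$ be uniform on $[0,1]^d$, and let $n$ be sufficiently large.*

*(i) There is a deterministic labeling rule for which, with probability at least $1-1/n$,*

$$R(\mathrm{PI}_h)\ge W_h+\frac{\log\log n}{21\log n}\qquad\text{for every }h\in\mathcal H .$$

*(ii) For each $h\in\mathcal H$ there is a deterministic labeling rule for which $R(\mathrm{PI}_h)\ge W_h+1/11$ with probability at least $1-1/n$.*

*(iii) For $h$ as in (1), there is a distribution satisfying (A) and (B), with constants independent of $n$, for which $R(\mathrm{PI}_h)\ge W_h+h^\gamma/32$ with probability at least $1-1/n$.*

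## 3. PROOFS OF THE UPPER BOUNDS

### 3.1. Preliminaries

The first lemma is a form of the covering lemma of [15].

**Lemma 1.** *Let $\nu$ be a finite nonzero measure on $\mathbb R^d$, let $s>0$, and let $d\lambda=d\nu/(K_s*\nu)$. Then $\lambda(A)\le Cs^d$ for every cube $A$ of side $s$. For $s/8\le t\le8s$ and integrable $\phi\ge0$,*

$$\sup_z\int K_t(x-z)\,d\lambda(x)\le C,\qquad\int K_t*\phi\,d\lambda\le C\|\phi\|_1 .$$

*Proof.* On $A$ we have $K_s*\nu\ge(2\pi e)^{-d/2}s^{-d}\nu(A)$, which gives the first claim. Summing the suprema of $K_t(\cdot-z)$ over a grid of such cubes gives the second. Fubini's theorem gives the third. ∎

Let $D_t=\sum_i|\hat p_{i,t}-p_{i,t}|$. By the semigroup property of Gaussian kernels, $\|D_t\|_1$ is nonincreasing in $t$, and

$$D_h\le K_{\sqrt3h/2}*D_{h/2}.\tag{4}$$

Let $\eta_h^{(i)}=p_{i,h}/f_h$ and $\Gamma_h=1-\mathbb E\,\eta_h^{(Y)}(X)$. For $i\ne j$ let

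$$F^{ij}_t(x)=\sum_{m:\,y_m=i}e^{-\|x-x_m\|^2/(2t^2)}-\sum_{m:\,y_m=j}e^{-\|x-x_m\|^2/(2t^2)}.$$

A number is *dyadic* if it is an integer power of 2.

**Lemma 2.** *There is a constant $C_0=C_0(d,Q,f_{\max})$ such that, with probability at least $1-\delta$, the following hold for all $h\in[n^{-1/d},1]$ and all dyadic $t\in[n^{-1/d},1]$:*

*(E1) $\|D_{h/2}\|_1\le C\xi_h$;*

*(E2) $\big|1-\frac1n\sum_l\eta_h^{(y_l)}(x_l)-\Gamma_h\big|\le C\xi_h$;*

*(E3) $|F_t^{y_lj}(x_l)|\ge e^{-C_0L}$ for all $l$ and all $j\ne y_l$.*

*Proof.* We allow each statement failure probability $\delta/3$.

(E1) For $t\le1$, the variance of $\hat p_{i,t}(x)$ is at most $C(nt^d)^{-1}p_{i,t/\sqrt2}(x)$. Cauchy–Schwarz with the weight $(1+\|x\|)^{d+1}$ gives $\int p_{i,t/\sqrt2}^{1/2}\le C$. Hence $\mathbb E\|D_t\|_1\le C(nt^d)^{-1/2}$.

Changing one observation changes $\|D_t\|_1$ by at most $2/n$. McDiarmid's inequality and a union bound give $\|D_t\|_1\le C\xi_t$ for the at most $2n$ dyadic $t\in[n^{-1/d}/4,1]$. Monotonicity in $t$ covers the remaining values.

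(E2) For $x\in[0,1]^d$, differentiate $\eta_h^{(i)}(x)$ with respect to the parameter $1/(2h^2)\le n^2/2$. Up to sign, the derivative is the covariance of $\mathbb 1_{\{Y=i\}}$ and $\|x-X\|^2$ under $P_{XY}$ reweighted by $K_h(x-X)$. Its modulus is at most $d$. Hoeffding's inequality on a grid of mesh $1/n$ in this parameter, with at most $n^3$ points, proves the claim.

(E3) Let $\epsilon=e^{-C_0L}\le1/2$, and suppose that $|F_t^{y_lj}(x_l)|<\epsilon$. The $l$-th term equals 1, so some $m\neq l$ has $y_m=j$ and

$$w_m:=e^{-\|x_l-x_m\|^2/(2t^2)}>\frac1{2n}.$$

Fix $l,m,j,t$ and condition on all observations except the $m$-th. The event then confines $w_m$ to a fixed interval of length at most $2\epsilon$ lying above $1/(2n)$. So $\log w_m$ lies in an interval of length $4n\epsilon$, and $\|x_l-x_m\|$ lies in a subinterval of $[0,\sqrt d]$ of length at most $\sqrt{8n\epsilon}$. By (A0) this has probability at most $C\sqrt{n\epsilon}$. The union over $l,m,j,t$ has probability at most $Cn^{7/2}\sqrt\epsilon$, which is at most $\delta/3$ for large $C_0$. ∎

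For the rest of the paper we work on the event of Lemma 2, and $h$ is admissible.

### 3.2. Stability of the Plug-In Classifier

The next lemma is a version of the zero-set estimate of [13]. We include a proof.

**Lemma 3.** *Let $F$ be entire on $\mathbb C^d$, and let $z_0\in\mathbb R^d$ satisfy $F(z_0)\ne0$. Suppose that $|F|\le e^N|F(z_0)|$, with $N\ge1$, on the complex ball of radius $10r$ about $z_0$. Then for every nonzero $v\in\mathbb R^d$,*

$$\mathrm{vol}\{x\in\mathbb R^d:\ \|x-z_0\|\le r,\ F\text{ has a zero on }[x,x+v]\}\le CNr^{d-1}\|v\|.$$

*Proof.* Rescale so that $z_0=0$ and $r=1/2$. We may assume $\|v\|\le1/2$, since otherwise the claim is trivial. Put $M=e^N|F(0)|$.

First let $\varphi$ be entire in one variable, with $\varphi(0)\neq0$ and $|\varphi|\le M$ on $|w|\le4$. Let $\zeta_k$ be its zeros in $|w|<4$. The Poisson–Jensen formula reads

$$\log\frac M{|\varphi(w)|}=H(w)+\sum_kg(w,\zeta_k),\qquad g(w,\zeta)=\log\frac{|16-\bar\zeta w|}{4|w-\zeta|}\ge0,$$

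with $H$ harmonic and nonnegative. If $|\zeta|\le2$, then $g(0,\zeta)\ge\log2$ and $\int_0^1g(t,\zeta)\,dt\le C$. If $|\zeta|>2$, Harnack's inequality gives $g(t,\zeta)\le3g(0,\zeta)$ for $t\in[0,1]$. It also gives $H(t)\le3H(0)$. Therefore

$$\#\{k:|\zeta_k|\le2\}\le C\log\frac M{|\varphi(0)|},\qquad\int_0^1\log\frac M{|\varphi(t)|}\,dt\le C\log\frac M{|\varphi(0)|}.\tag{5}$$

Let $U=\log(M/|F|)$. Applying the second inequality along rays from 0 gives $\int_{\|x\|\le1}U\le CN$.

Now take a line parallel to $v$ that meets the ball of radius $1/2$. Its chord $\Lambda$ in the unit ball has length between 1 and 2. By the first inequality of (5), the number of zeros of $F$ on $\Lambda$ is at most $CU(x)$ for every $x\in\Lambda$, and so at most $C\int_\Lambda U$. On this line, the set in the lemma therefore has length at most $C\|v\|\int_\Lambda U$. Integrate over the lines. ∎

**Lemma 4.** *Let $\rho=h\sqrt L$ and $\Omega=\{x:\hat f_h(x)\ge1/n\}$. Then $P_X(\Omega^c)\le C\xi_h$. For every cube $A$ of side $\rho$ and every $v\in\mathbb R^d$,*

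$$\mathrm{vol}\{x\in A\cap\Omega:\ \mathrm{PI}_h(x)\ne\mathrm{PI}_h(x+v)\}\le C\rho^d\,\frac{\|v\|\sqrt L}h.\tag{6}$$

*Proof.* Outside $\Omega$ we have $1\le(D_h+1/n)/f_h$. Lemma 1 gives $\int f_h^{-1}dP_X\le C$. Together with (4) and (E1), it also gives $\int D_hf_h^{-1}dP_X\le C\xi_h$. This proves the first claim.

For (6), fix $i\ne j$ and consider the points $x\in A\cap\Omega$ with $\mathrm{PI}_h(x)=i$ and $\mathrm{PI}_h(x+v)=j$. For each of them, $F=F_h^{ij}$ has a zero on $[x,x+v]$.

Suppose one such $x$ exists. Then $\hat p_{i,h}(x)\ge1/(nQ)$, so some $l$ with $y_l=i$ has $K_h(x-x_l)\ge1/(nQ)$. Since $h^d\ge1/n$, this gives $\|x-x_l\|\le C\rho$.

Let $t\in[h,2h)$ be dyadic and put $\sigma=\sqrt{t^2-h^2}\le2h$. The semigroup property gives

$$F_t^{ij}(x_l)=(t/h)^d\,\mathbb E_ZF(x_l+\sigma Z).$$

By (E3), $\mathbb E_Z|F(x_l+\sigma Z)|\ge2^{-d}e^{-C_0L}$. On $\mathbb R^d$ we have $|F|\le n\le e^L$. For large $C$, the event $\|Z\|>C\sqrt L$ therefore contributes at most half of this lower bound. So there is a real point $z_0$ with

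$$\|z_0-x_l\|\le C\rho,\qquad|F(z_0)|\ge2^{-d-1}e^{-C_0L}.$$

Choose $r=C\rho$ so that $A$ lies within distance $r$ of $z_0$. The entire extension of $F$ satisfies $|F(z)|\le ne^{\|\mathrm{Im}\,z\|^2/(2h^2)}$, which is at most $e^{CL}$ when $\|z-z_0\|\le10r$. Lemma 3 with $N=CL$ bounds the volume by $CL\rho^{d-1}\|v\|$, which is the right side of (6). Sum over $i$ and $j$. ∎

### 3.3. Comparison with the Smoothed Bayes Error

**Lemma 5.** *For $0\le\tau\le h/2$,*

$$\Pr[\mathrm{PI}_h(X+\tau Z)\ne Y\mid S]\le B(\tau)+C\big(B(2h)-B(\tau)+\xi_h\big).$$

*Proof.* Let $r_i=\max_kp_{k,\tau}-p_{i,\tau}\ge0$. The left side equals $B(\tau)+\sum_i\int_{\{\mathrm{PI}_h=i\}}r_i$.

Put $s=\sqrt{h^2-\tau^2}$, $s'=\sqrt{4h^2-\tau^2}$, and

$$\phi=\min_kK_{s'}*r_k=K_{s'}*\max_kp_{k,\tau}-\max_kp_{k,2h}.$$

Then $\phi\geq0$ and $\|\phi\|_1=B(2h)-B(\tau)$.

For $\|v\|\le h$ we have $\|x-v\|^2/s'^2\le\|x\|^2/s^2+1$. Since $s'\le3s$, it follows that $K_s(x)\le CK_{s'}(x-v)$, and hence $\min_kK_s*r_k(z)\le C\phi(z-v)$. Integrating against $K_h(v)$ over $\|v\|\le h$ gives $\min_kK_s*r_k\le CK_h*\phi$.

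Where $\mathrm{PI}_h=i$, we have $K_s*r_i-K_s*r_k=p_{k,h}-p_{i,h}\le D_h$ for every $k$. So $K_s*r_i\le CK_h*\phi+D_h$ on that set. Unless $r_i$ vanishes almost everywhere, Lemma 1 with $d\nu=r_i\,dx$ and (4) now give

$$\int_{\{\mathrm{PI}_h=i\}}r_i\le\int\frac{CK_h*\phi+D_h}{K_s*r_i}\,r_i\le C\big(\|\phi\|_1+\|D_{h/2}\|_1\big).$$

Sum over $i$ and use (E1). ∎

**Lemma 6.** *For every $\tau\ge0$,*

$$W_h-C\xi_h\le\Gamma_h\le W_h+\kappa_h+C\xi_h,\tag{7}$$

$$B(\tau)\le\Gamma_h+C\tau/h,\tag{8}$$

$$0\le\kappa_h\le C\big(h^2I(h/2)+\xi_h\big).\tag{9}$$

*Proof.* We use the elementary inequality

$$\Big|\frac pq-\frac{p'}{q'}\Big|\le\frac{|p-p'|+|q-q'|}{q}\qquad(q,q'>0,\ 0\le p'\le q').\tag{10}$$

Let $\hat\mu$ be the empirical measure of the $x_l$, and let $d\lambda=d\hat\mu/\hat f_h$. Lemma 1 applies to $\lambda$ with $s=h$.

*Proof of (7).* Put

$$\hat\Gamma_h=1-\frac1n\sum_l\frac{\hat p_{y_l,h}(x_l)}{\hat f_h(x_l)}=\frac1{n^2}\sum_{l,m}\theta_{lm}\frac{K_h(x_l-x_m)}{\hat f_h(x_l)}.$$

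By (10) and (E2), $|\hat\Gamma_h-\Gamma_h|\le2\int D_h\,d\lambda+C\xi_h$. This is at most $C\xi_h$ by (4), Lemma 1 and (E1). Symmetrizing in $l$ and $m$ gives

$$\hat\Gamma_h-W_h=\frac1{2n^2}\sum_{l,m}\theta_{lm}K_h(x_l-x_m)\big(\hat f_h(x_l)^{-1/2}-\hat f_h(x_m)^{-1/2}\big)^2.$$

With every $\theta_{lm}$ replaced by 1, the right side equals $\kappa_h$. Thus $0\le\hat\Gamma_h-W_h\le\kappa_h$, and (7) follows.

*Proof of (8).* Since $\eta_h$ is a probability vector, $B(\tau)\le1-\mathbb E\,\eta_h^{(Y)}(X+\tau Z)$. The bound $\|\nabla K_h(y)\|\le Ch^{-d-1}e^{-\|y\|^2/(4h^2)}$ implies

$$|K_h(x+v)-K_h(x)|\le C\frac{\|v\|}hK_{2h}(x)\qquad(\|v\|\le h).$$

By (10) and Lemma 1,

$$\mathbb E\big|\eta_h^{(Y)}(X+v)-\eta_h^{(Y)}(X)\big|\le C\frac{\|v\|}h\int\frac{f_{2h}}{f_h}\,dP_X\le C\frac{\|v\|}h.$$

The final bound is trivial when $\|v\|>h$. Set $v=\tau Z$ and take expectations.

*Proof of (9).* The expression for $\kappa_h$ found above can be written as

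$$\kappa_h=\frac12\iint K_h(x-x')\Big(\hat f_h(x)^{1/2}-\hat f_h(x')^{1/2}\Big)^2d\lambda(x)\,d\lambda(x').$$

The square is at most $3\big(f_h(x)^{1/2}-f_h(x')^{1/2}\big)^2+3D_h(x)+3D_h(x')$. By Lemma 1, (4) and (E1), the last two terms contribute at most $C\xi_h$.

For the first term, let $\Phi=\|\nabla f_{h/2}\|^2/f_{h/2}$ and $s=\sqrt3h/2$. Cauchy–Schwarz gives $\|\nabla f_h\|^2\le(K_s*\Phi)f_h$. With $y_t=x+t(x'-x)$, it follows that

$$\big(f_h(x)^{1/2}-f_h(x')^{1/2}\big)^2\le\frac{\|x-x'\|^2}4\int_0^1\!\!\int K_s(y_t-z)\Phi(z)\,dz\,dt.$$

Since $\|x-z\|^2+\|x'-z\|^2\le2\|x-x'\|^2+4\|y_t-z\|^2$, we have

$$\|x-x'\|^2K_h(x-x')K_s(y_t-z)\le Ch^2K_{4h}(x-z)K_{4h}(x'-z).$$

Integrating in $x$ and $x'$ by Lemma 1 leaves $Ch^2\int\Phi=Ch^2I(h/2)$. ∎

### 3.4. Proofs of the Main Results

*Proof of Theorem 1.* Admissibility gives $\rho\le1$, so at most $(2/\rho)^d$ cubes of side $\rho$ cover $[0,1]^d$. Lemma 4 and (A0) yield

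$$\Pr[\mathrm{PI}_h(X)\ne\mathrm{PI}_h(X+\tau Z)\mid S]\le C\big(\tau\sqrt L/h+\xi_h\big).$$

Add the bound of Lemma 5, and estimate its leading term $B(\tau)$ by (8) and (7). This gives

$$R(\mathrm{PI}_h)\le W_h+\kappa_h+C\Big(B(2h)-B(\tau)+\frac{\tau\sqrt L}h+\xi_h\Big).\tag{11}$$

Now (9) gives (2). ∎

*Proof of Corollary 1.* Take $\tau=0$. By (3), $B(2h)-B(0)\le\sum_i\|p_{i,2h}-p_i\|_1\le Cch^\gamma$.

For the Fisher information, write $t\nabla f_t(z)=-\mathbb E[Z(f(z-tZ)-f_t(z))]$. Since $\mathbb E|f(z-tZ)-f_t(z)|\le2f_t(z)$, Cauchy–Schwarz gives

$$t^2\|\nabla f_t(z)\|^2\le2f_t(z)\,\mathbb E\big[\|Z\|^2\,|f(z-tZ)-f_t(z)|\big].$$

Divide by $f_t(z)$ and integrate. With $Z'$ an independent copy of $Z$, (3) gives

$$t^2I(t)\le2c\,\mathbb E\big[\|Z\|^2\|t(Z-Z')\|^\gamma\big]\le Cct^\gamma.$$

This proves the first claim. For the second, take $\delta=ne^{-1/h}$, so that $L=1/h$. For large $n$ the bandwidth is admissible, and $\xi_h\le2(nh^d)^{-1/2}=O(h^\gamma)$ for every $\varepsilon\in[0,1)$. ∎

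*Proof of Theorem 2.* Take $\delta=1/n$, $M=(\log n)^2$ and $\tau=h/M$. For $n\ge n_0$ and $h\in\mathcal H$, both $h$ and $2h/M$ are admissible, and each of $\sqrt L/M$, $\xi_h$ and $\xi_{2h/M}$ is at most $1/\log n$. Theorem 1 gives the first inequality with

$$\Delta_n(h)=C\big(B(2h)-B(h/M)+h^2I(h/2)+1/\log n\big).$$

We have $\langle\Delta_n\rangle=\frac1{(b-a)\log n}\int_{\mathcal H}\Delta_n(h)\,\frac{dh}h$. Writing $\mathcal H=[h_0,h_1]$, the terms in $B$ telescope:

$$\int_{h_0}^{h_1}\big(B(2h)-B(h/M)\big)\frac{dh}h=\int_{h_1/M}^{2h_1}B(t)\frac{dt}t-\int_{h_0/M}^{2h_0}B(t)\frac{dt}t\le\log(2M).$$

Let $\mathrm{Ent}(t)=-\int f_t\log f_t$. De Bruijn's identity [16] states that $\mathrm{Ent}'(t)=tI(t)$ for $t>0$ whenever $X$ has finite variance. Since $f_t\le f_{\max}$, and Gaussians maximize entropy for given variances,

$$-\log f_{\max}\le\mathrm{Ent}(t)\le\tfrac d2\log\big(2\pi e(\tfrac14+t^2)\big).$$

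Therefore $\int_0^1h^2I(h/2)\frac{dh}h=4\int_0^{1/2}tI(t)\,dt\le C$. Together these bounds give $\langle\Delta_n\rangle\le C\omega_n$.

For $t\ge h/M$, (E1) gives $|\hat B(t)-B(t)|\le\|D_{h/M}\|_1\le C/\log n$. By (11) and (9), for every $h\in\mathcal H$,

$$R(\mathrm{PI}_h)\le W_h+C\hat\Delta(h)+C/\log n,\qquad\hat\Delta(h)\le C\Delta_n(h).$$

Since $\hat\Delta(\hat h)\le\langle\hat\Delta\rangle\le C\omega_n$, the second inequality follows. ∎

## 4. PROOF OF TIGHTNESS

The examples are oscillating labels that mostly disagree with the sign of their lowest frequency, which is the one that dominates after smoothing.

Name the classes $\pm1$ and let $u(x)=\mathbb E[Y\mid X=x]$. Then $p_{+,h}-p_{-,h}=K_h*(uf)$, and

$$R(\mathrm{PI}_h)=\frac12\int_{[0,1]^d}(1-u\,\mathrm{PI}_h),\qquad\Gamma_h=\frac12\int_{[0,1]^d}\Big(1-u\,\frac{K_h*(uf)}{f_h}\Big).\tag{12}$$

We use Lemma 2 with $\delta=1/n$, and write $x^{(1)}$ for the first coordinate of $x$. In parts (i) and (ii), implied constants depend only on $a,b,d$. A quantity is *negligible* if it is $O(n^{-c})$, uniformly, for some $c=c(a,b,d)>0$. With $\beta=(1-bd)/2$, we have $\xi_h=O(n^{-\beta})$ on $\mathcal H$.

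### 4.1. A Periodic Labeling

Let $\psi(t)=\mathrm{sgn}(\cos t)$ if $|\cos t|>\cos(\pi/5)$, and $\psi(t)=-\mathrm{sgn}(\cos t)$ otherwise. Up to null sets, $\psi(t+\pi)=-\psi(t)$, and $\psi$ differs from $\mathrm{sgn}(\cos t)$ on three fifths of each period.

The Fourier series of $\psi$ is $\sum_{j\text{ odd}}c_j\cos jt$, with $|c_j|\le2$ and $c_1=\frac4\pi(2\sin\frac\pi5-1)>0.22$. Its Gaussian smoothing is

$$\psi_s(t)=\mathbb E\,\psi(t+sZ^{(1)})=\sum_{j\text{ odd}}c_je^{-j^2s^2/2}\cos jt.$$

By Parseval's identity, $\psi\psi_s$ has nonnegative mean. For odd $j$ we have $|\cos jt|\le j|\cos t|$, and $\sum_{j\ge3}2je^{-2(j^2-1)}<0.01$. Hence

$$\psi_s(t)\,\mathrm{sgn}(\cos t)\ge\tfrac15e^{-s^2/2}|\cos t|\qquad(s\ge2).\tag{13}$$

### 4.2. Proof of Theorem 3

**Part (i).** Let $J=\lceil\log_2n\rceil$. Cut the cube along the first coordinate into slabs $T_1,\dots,T_J$ of width $1/J$. Set $Y=u(X)$, where $u(x)=\psi(2^kx^{(1)})$ on $T_k$.

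Fix $h\in\mathcal H$. Put $s_k=2^kh$, and on $T_k$ write $t=2^kx^{(1)}$. Let $R^{(k)}$ and $\Gamma^{(k)}$ be $J$ times the contributions of $T_k$ to the two expressions in (12).

Let $T_k'$ consist of the points of $T_k$ at distance at least $n^{-a/2}$ from its complement. It omits a negligible fraction of $T_k$. On $T_k'$, Gaussian tail bounds give

$$f_h=1+O(n^{-2}),\qquad K_h*(uf)=\psi_{s_k}(t)+O(n^{-2}).$$

So, up to a negligible error, $\Gamma^{(k)}$ is the average of $\frac12(1-\psi\psi_{s_k})$ over the slab.

If $s_k\ge2$, the slab average of a bounded $2\pi$-periodic function of $t$ differs from its period average by $O(J2^{-k})=O(Jh)$, which is negligible. In particular, $\Gamma^{(k)}\le1/2$ up to a negligible error. We distinguish three ranges of $s_k$, and omit negligible terms from the conclusions.

*Range 1: $s_k<2$.* We have $\frac12(1-\psi\psi_s)(t)=\Pr[\psi(t+sZ^{(1)})\ne\psi(t)]$. As $\psi$ has six jumps per period, the integral of this function over a period is $O(s)$. Its slab average is thus $O(s_k(1+J2^{-k}))=O(s_k+Jh)$. Hence $R^{(k)}-\Gamma^{(k)}\ge-O(s_k)$. These losses form a geometric series with sum $O(1)$.

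*Range 2: $2\le s_k\le\sqrt{\beta\log n}$.* Consider the points of $T_k'$ with $|\cos t|\ge n^{-\beta/4}$. By (13), $p_{+,h}-p_{-,h}$ has the sign of $\cos t$ there, and modulus at least $n^{-3\beta/4}/6$. By (E1) and Markov's inequality, $D_h\ge n^{-3\beta/4}/6$ only on a set of volume $O(n^{-\beta/4})$. So $\mathrm{PI}_h=\mathrm{sgn}(\cos t)$ outside a negligible fraction of $T_k$, and

$$R^{(k)}-\Gamma^{(k)}\ge\frac35-\frac12=\frac1{10}.$$

There are $\frac12\log_2\log n-O(1)$ integers $k$ in this range. For large $n$ they all lie in $[1,J]$, because $0<a<b<1$.

*Range 3: $s_k>\sqrt{\beta\log n}$.* Let $v=(\pi2^{-k},0,\dots,0)$, so that $\|v\|=\pi h/s_k$. For almost every $x\in T_k'$, we have $x+v\in T_k$ and $u(x+v)=-u(x)$. If $\mathrm{PI}_h$ agrees at these two points, it misclassifies one of them. Hence

$$\frac{2R^{(k)}}J\ge\mathrm{vol}(T_k')-\mathrm{vol}\{x\in T_k':\mathrm{PI}_h(x)\ne\mathrm{PI}_h(x+v)\}.$$

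In a grid of side $\rho=h\sqrt L$, the cubes meeting $T_k'$ lie inside $T_k$. By Lemma 4, the last volume is $O\big(\sqrt{\log n}/(Js_k)+\xi_h\big)$. Thus $R^{(k)}-\Gamma^{(k)}\ge-O(\sqrt{\log n}/s_k)$. These losses also form a geometric series with sum $O(1)$.

Averaging over the slabs and using (7), we obtain, uniformly in $h\in\mathcal H$,

$$R(\mathrm{PI}_h)-W_h\ge\frac{\frac1{20}\log_2\log n-O(1)}J=\Big(\frac1{20}-o(1)\Big)\frac{\log\log n}{\log n}.$$

**Part (ii).** Set $Y=\psi(2X^{(1)}/h)$ on the whole cube. The argument for Range 2, with $s=2$, and (7) give $R(\mathrm{PI}_h)-W_h\ge1/10-o(1)$.

**Part (iii).** Let $t=2x^{(1)}/h$ and $u(x)=h^\gamma(\cos t+9\cos3t)/20$. Then $|u|\le h^\gamma/2$, and

$$|u(x)-u(x')|\le h^\gamma\min\{1,\,3\|x-x'\|/h\}\le3\|x-x'\|^\gamma.$$

The class densities are proportional to $1\pm u$, so (A) and (B) hold with constants independent of $n$.

At distance at least $\sqrt h$ from the boundary of the cube,

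$$K_h*(uf)=\frac{h^\gamma}{20}\big(e^{-2}\cos t+9e^{-18}\cos3t+o(1)\big).$$

The sum of the two cosine terms has the sign of $\cos t$ and modulus at least $|\cos t|/10$. Since $\varepsilon>0$, we have $\|D_h\|_1\le C\xi_h=o(h^\gamma)$. By Markov's inequality, $\mathrm{PI}_h=\mathrm{sgn}(\cos t)$ outside a subset of the cube of volume $o(1)$.

The period average of $(\cos t+9\cos3t)\,\mathrm{sgn}(\cos t)$ is $-4/\pi$. By (12),

$$R(\mathrm{PI}_h)=\frac12+\Big(\frac1{10\pi}+o(1)\Big)h^\gamma,\qquad\Gamma_h\le\frac12+h^{2\gamma}.$$

Now (7) and $10\pi<32$ complete the proof. ∎

## 5. CONCLUSION

For i.i.d. data whose features have a bounded density on a bounded domain, the between-class similarity bounds the error of the Gaussian plug-in classifier with leading constant 1 at most of the bandwidths in $[n^{-b},n^{-a}]$, $0<a<b<1/d$, however rough the labels are. For fixed dimension and number of classes, the worst-case remainder has exact order $\log\log n/\log n$, both on average over the exponent and for the best bandwidth in the range. The same inequality gives the polynomial remainder of [2] in the smooth case. We have not optimized the dependence of the constants on $d$ and $Q$.
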